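# When Are Any-Start-Time Plans Small? A Classification by Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** An any-start-time plan supplies an optimal plan for every start time. Thomas et al. proved that its size is linear for safe interval path planning (SIPP), where edge arrival time functions have slopes $0$, $1$ and $\infty$. With unrestricted slopes the size can be superpolynomial.

**Objectives:** We determine which fixed finite sets of rational slopes guarantee linear size in first-in first-out networks.

**Methods:** The upper bounds use linear independence of plans and an amortized analysis of slopes. The lower bounds use networks that replay one arrival time function many times.

**Results:** Let $N$ be the number of linear pieces in the input and $r$ the multiplicative rank of the positive finite slopes. The worst-case size is $O(N)$ exactly when $r=0$, or when $r=1$ and neither $0$ nor $\infty$ is allowed. In every other case it is $\Omega(N^{7/4})$. Without $0$ and $\infty$, and for $r\ge2$, it lies between $N^{r-o(1)}$ and $O(N^r)$. For connected SIPP graphs with $n$ states and $m$ edges we obtain the sharp bound $3(m-n+2)-1$.

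**Conclusions:** The linear bound extends from SIPP to a class of congested networks, and to no further finite set of rational slopes.

## 1 Introduction

The world can change in more ways than by opening and closing. A road that stays open all day is still slower at rush hour. An agent that does not know when it will leave can prepare by finding an optimal plan for every start time. The result is stored as a compound arrival time function (cATF), and the approach is practical only when the cATF is small.

Thomas et al. [1] prove that the cATF has linear size for safe interval path planning (SIPP) [2], adapting results of Dehne et al. [3] and Foschini et al. [4]. In SIPP every action has a constant duration. Its arrival time function (ATF) therefore has slope $0$ while the agent must wait, slope $1$ while the action is available, and slope $\infty$ when it expires. For general time-dependent shortest paths (TDSP) with first-in first-out (FIFO) edges, the cATF can have $n^{\Theta(\log n)}$ segments on a graph with $n$ states [4].

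We locate the boundary of linear size. Fix a finite set $S$ of permitted slopes, consisting of positive rationals and possibly $0$ and $\infty$. Its *rank* $r$ is the largest number of multiplicatively independent positive finite slopes in it. For example, $\{0,1,\infty\}$ has rank $0$, $\{\frac12,1,2,4\}$ has rank $1$, and $\{1,2,3\}$ has rank $2$. The table gives the worst-case size for inputs with $N$ linear pieces.

| Rank | Neither $0$ nor $\infty$ in $S$ | $0$ or $\infty$ in $S$ |
|---|---|---|
| $r=0$ | $O(N)$ | $O(N)$ |
| $r=1$ | $O(N)$ | between $\Omega(N^{7/4})$ and $O(N^2)$ |
| $r\ge2$ | between $N^{r-o(1)}$ and $O(N^r)$ | between $N^{r-o(1)}$ and $O(N^{r+1})$ |

The first row is the known linear bound. For SIPP we sharpen it to an exact bound in terms of the cycle rank of the graph. In the other rows, the counting argument of [4] gives $O(N^{r+1})$. We remove a factor of $N$ throughout the left column, which yields a second linear class, and we show that the new exponents are optimal. The lower bounds rule out any third linear class. We do not determine the exact exponent in the right column for $r\ge1$.

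### 1.1 Running Example: A Courier at Rush Hour

A courier drives a 10 km road on which traffic slows from 40 km/h to 20 km/h at 8:00. Entering at 7:45, the courier arrives at 8:00. Entering at 8:00, the courier arrives at 8:30. Between these entry times the ATF has slope $2$, which SIPP cannot express.

In this standard speed model [5], the slope is the speed on entry divided by the speed on exit. If traffic on every road always moves at 10, 20 or 40 km/h, all slopes are powers of $2$. Our upper bound then gives a cATF of linear size, whatever the road map and the times of the speed changes. Adding a speed of 30 km/h, or a road closure, produces a slope set for which no linear bound holds.

Section 2 states the problem and Section 3 proves the upper bounds. Sections 4 and 5 give the lower bounds, and Section 6 assembles the classification.

## 2 Background

### 2.1 Problem Statement: Any-Start-Time Planning

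An instance is a weakly connected directed multigraph with $n$ states and $m$ edges, a start $s$, a goal $d\ne s$, and a horizon $[t_0,t_1)$ of start times. Each edge $e$ has a nondecreasing ATF $A[e]:\mathbb R\to\mathbb R\cup\{\infty\}$. It consists of finitely many *pieces* on right-open intervals, each affine or identically $\infty$. The boundaries between pieces are its *breakpoints*. Breakpoints and intercepts are arbitrary reals. We write $N$ for the total number of pieces, so $n\le N+1$, and we write $[k]=\{0,\dots,k-1\}$.

A *plan* $p$ is a walk from $s$. Its ATF $A[p]$ is the composition of its edge ATFs, with $A[e](\infty)=\infty$. Durations are nonnegative: $A[e](\tau)\ge\tau$ whenever a plan started in the horizon reaches the tail of $e$ at time $\tau$.

Let $a_v(t)$ be the least value of $A[p](t)$ over plans ending at $v$. Loops never help, so $a_v$ is nondecreasing, right-continuous and piecewise linear. A plan is *tight* at $t$ if it reaches each of its states $v$ at time $a_v(t)$. Whenever $a_v(t)<\infty$, Dijkstra's algorithm finds a simple tight plan to $v$ [6].

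**Definition.** A *segment* is a right-open interval on which $a_d$ is finite and affine and a single plan is optimal. The *size* of the cATF is the least number of segments that partition the start times with $a_d(t)<\infty$.

As in [1], the size counts entries of the cATF and not the lengths of the plans they refer to.

**Observation 1.** If $a_d$ is finite and constant on a right-open interval, one simple plan is optimal throughout it.

*Proof.* There are finitely many simple plans, so one of them is optimal at times approaching the right end. Its ATF is nondecreasing, so it is also optimal at all earlier times in the interval. ∎

**Definition.** A *slope set* $S$ is a finite nonempty set $S_+$ of positive rationals, possibly together with $0$ and $\infty$. Its rank $r$ is the dimension over $\mathbb Q$ of the span of $\{\log\rho:\rho\in S_+\}$. A function *has slopes in $S$* if each finite piece has its slope in $S$ and, unless $\infty\in S$, the function is finite and continuous. We write $\Phi_S(N)$ for the largest cATF size over instances with at most $N$ pieces whose edge ATFs have slopes in $S$.

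Rationality is used only in Section 5.

### 2.2 Safe Interval Path Planning

Thomas et al. [1] compile the safe intervals of a SIPP problem into edge ATFs
$$A[e](\tau)=\begin{cases}\max(\tau,\alpha_e)+\Delta_e&\tau<\beta_e,\\ \infty&\tau\ge\beta_e.\end{cases}$$
Their fourth parameter $\zeta$ marks when the tail becomes safe. We omit it because no plan reaches the tail earlier. Their count gives at most $3m+1$ breakpoints in the cATF.

### 2.3 Time-Dependent Shortest Paths

Foschini et al. [4] cut the horizon at the *primitive images*, the start times at which an edge breakpoint is reached. Between consecutive images $a_d$ is concave, so no slope occurs twice. This yields polynomial bounds for restricted slopes. A slope set of rank $r$ allows $O(n^r)$ plan slopes, and hence $O(Nn^r)$ segments. We use the same decomposition in Section 3.2, but show that the slope cannot run through all its values after every image.

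## 3 Constraining the Size of Any-Start-Time Plans

### 3.1 The Exact Bound for SIPP

Let $\mu=m-n+2$, which is one more than the cycle rank. The edge incidence vector of a plan to $d$ satisfies flow conservation at $n-2$ states. These equations are independent because the graph is connected. Hence at most $\mu$ such vectors are linearly independent.

We partition the start times with $a_d<\infty$ as follows. Each maximal right-open interval on which $a_d$ is constant is a *flat segment*, with a simple plan given by Observation 1. Elsewhere $a_d$ has right slope $1$.

At the first uncovered time $t$, choose a simple plan $p$ that is optimal on some $[t,t+\varepsilon)$. Start a *rising segment*, and end it when $p$ expires, a flat segment begins, or the horizon ends. On this interval $A[p](t')-t'$ is constant and $a_d(t')-t'$ is nondecreasing, so $p$ stays optimal. Repeat until everything is covered.

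**Lemma 2.** The plan of a flat segment contains an edge used by the plan of no earlier segment.

*Proof.* Let the segment begin at $t$ and have plan $p$. Since $A[p]$ has right slope $0$ at $t$, the plan waits for some edge $e=(u,v)$. It reaches $v$ at time $\alpha_e+\Delta_e$, the least value of $A[e]$.

Suppose that the plan $p'$ of an earlier segment uses $e$. Starting at $t$, follow $p$ to $v$ and then follow $p'$. This arrives no later than $p'$ does in its own segment, which is before $a_d(t)$. That is impossible. ∎

**Lemma 3.** If a rising segment ends because its plan expires, that plan contains an edge used by the plan of no later segment.

*Proof.* Let the segment be $[t,t')$, with plan $p$. The plan never waits. So it has an edge $e=(u,v)$ with $t'+\Delta=\beta_e$, where $\Delta$ is the duration of $p$ up to $u$.

Suppose that $a_u(t')<\beta_e$. Choose $t''\in[t,t')$ with $a_u(t')\le t''+\Delta$. Starting at $t'$, we can reach $u$ by time $t''+\Delta$ and follow the rest of $p$. Thus $a_d(t')\le a_d(t'')$, although $a_d$ is strictly increasing on $[t'',t')$. Hence $a_u(t')\ge\beta_e$, and $e$ is unusable for all start times from $t'$ on. ∎

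**Theorem 4.** The cATF of a SIPP instance has size at most $3\mu-1$. This is attained for every $\mu\ge1$.

*Proof.* By Lemma 2, the plans of the first segment and of the later flat segments are linearly independent. So there are at most $\mu$ flat segments, and at most $\mu-1$ rising segments end where a flat one begins. Every other rising segment ends by expiry or is the last segment. By Lemma 3 their plans are linearly independent, so there are at most $\mu$ of them.

For equality, join $s$ to $d$ by edges $j=1,\dots,\mu$ with
$$\alpha_j=3j,\qquad \beta_j=4\mu+1-j,\qquad \Delta_j=\mu+1-j.$$
On $[0,3\mu+1)$ each edge in turn contributes a flat and a rising segment. Jumps at $3\mu+1,\dots,4\mu-1$ then begin $\mu-1$ more segments. Parallel edges can be subdivided without changing $\mu$. ∎

### 3.2 Constraining the Changes of Slope

We now allow arbitrary slopes. The *image* of a breakpoint $b$ of $e=(u,v)$ is the least start time $t$ with $a_u(t)\ge b$, if there is one. The images cut the horizon into at most $N$ right-open *phases*. The next lemma is the concavity argument of [4]. We include a proof to cover flat pieces and jumps.

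**Lemma 5.** On a phase, $a_d$ is either identically $\infty$ or finite and concave. In the second case each of its maximal affine pieces in the phase is a segment.

*Proof.* During a phase, $a_u$ crosses no breakpoint of an edge leaving $u$. By induction along a tight plan, a state reachable at the start of the phase remains reachable throughout it.

For each edge $e=(u,v)$ with $u$ reachable, let $L_e$ be the affine extension of the piece containing $a_u(t)$. Discard $e$ if this piece is infinite. Then $a_v\le L_e\circ a_u$ on the phase. Composing along a remaining plan $p$ to $d$ gives $a_d\le L_p$, with equality when $p$ is tight. So $a_d$ is a minimum of affine functions.

A piece of slope $0$ is a segment by Observation 1. On a piece of positive slope, choose $p$ tight at an interior point. Then $L_p=a_d$ on the whole piece, and every $L_e$ along $p$ has positive slope. None of the inequalities $a_v\le L_e\circ a_u$ along $p$ can then be strict, so $p$ is tight on the whole piece. ∎

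Call an edge breakpoint *hard* if the ATF jumps there or an adjacent piece is flat. Otherwise call it *soft*. The *weight* of a soft breakpoint with left slope $\sigma^-$ and right slope $\sigma^+$ is $\max(0,\log(\sigma^+/\sigma^-))$.

**Lemma 6.** Let $t$ separate two phases, with $a_d$ finite just before $t$. Suppose that all breakpoints with image $t$ are soft, with total weight $w$. Then $a_d$ is continuous at $t$, and its right slope is at most $\exp(w)$ times its left slope.

*Proof.* Some simple plan $p$ to $d$ is tight at times approaching $t$ from the left. By piecewise linearity, each edge $e=(u,v)$ of $p$ satisfies $a_v=A[e]\circ a_u$ just before $t$. We proceed along $p$, starting from $a_s(t)=t$.

Suppose that $a_u$ is continuous at $t$. Then $a_u(t)$ either lies in the piece of $e$ used just before $t$, or is a breakpoint with image $t$, which is soft. In both cases $A[e]\circ a_u$ is continuous at $t$. Therefore
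$$a_v(t-)\le a_v(t)\le A[e](a_u(t))=a_v(t-),$$
and $a_v$ is continuous at $t$.

Let $\sigma_e^-$ and $\sigma_e^+$ be the slopes of the pieces of $e$ used in the two phases. The left slope of $a_v$ is $\sigma_e^-$ times that of $a_u$. Since $a_v\le A[e]\circ a_u$ with equality at $t$, the right slope of $a_v$ is at most $\sigma_e^+$ times that of $a_u$. Multiplying along $p$ proves the claim. ∎

A large increase of the slope thus requires a hard breakpoint or a large weight. Each breakpoint has at most one image, so it can contribute only once.

Let $Z$ be the number of hard breakpoints and $V$ the total weight of the soft ones. Consider all products of slopes obtained by choosing a simple plan to $d$ and a piece of positive finite slope on each of its edges. Let $\Gamma$ be the set of their logarithms and $\Lambda$ its diameter, taken as $0$ if $\Gamma$ is empty. Let $\nu$ be the largest number of points of $\Gamma$ in a half-open interval of length $1$.

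**Theorem 7.** Every cATF has size at most
$$(\nu+1)N+\nu\bigl(V+(Z+1)\Lambda\bigr).$$
For a fixed slope set of rank $r$, this is $O(N)$ if $r=0$, and $O\bigl(n^{r-1}(N+Zn)\bigr)$ if $r\ge1$.

*Proof.* The images of hard breakpoints group the phases into at most $Z+1$ runs. By Lemmas 5 and 6, once the slope of $a_d$ is $0$ it stays $0$ for the rest of the run. Until then its logarithm lies in $\Gamma$.

By Lemma 6, the increases of this logarithm within runs sum to at most $V$. Its decreases within runs therefore sum to at most $V+(Z+1)\Lambda$. A phase in which it decreases by $\delta$ has at most $\nu(\delta+1)$ segments of positive slope and one flat segment. Summing over phases gives the bound.

If $r=0$, then $V=\Lambda=0$ and $\nu\le1$. If $r\ge1$, then $V=O(N)$ and $\Lambda=O(n)$. The logarithms of $S_+$ generate a free abelian group of rank $r$, and in a fixed basis the points of $\Gamma$ have coordinates $O(n)$. Fixing $r-1$ coordinates leaves $O(1)$ points in any unit interval. Hence $\nu=O(n^{r-1})$. ∎

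For the courier of Section 1.1 we have $r=1$ and $Z=0$, so the size is $O(N)$.

## 4 Large Plans From Waiting or Jumps

We next show that adding either $0$ or $\infty$ destroys the new linear bound. We first describe a compilation that lets both of our lower bounds use products of slopes and ignore the sign of durations.

### 4.1 Compiling Layered Networks

In a *layered network*, every edge leads from one layer to the next, and $s$ and $d$ form the first and last layers. Each edge carries a finite nondecreasing piecewise linear function $F_e$, and durations may be negative. The horizon is bounded.

**Lemma 8.** Suppose that each layer $j$ has a number $\lambda_j>0$ with the following property. For every edge $e$ leaving the layer, there is a product $\pi_e$ of $\ell_e\ge0$ members of $S_+$ such that $\lambda_jF_e/\pi_e$ has slopes in $S$. Then some instance with slopes in $S$ has the same cATF size as the network and only $\sum_e\ell_e$ more pieces.

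*Proof.* Multiply all times in layer $j$ by $\prod_{i<j}\lambda_i$. This multiplies the slopes of edges leaving layer $j$ by $\lambda_j$. Replace each edge $e$ by $\ell_e$ linear edges whose slopes multiply to $\pi_e$, followed by one edge that completes its function. All slopes are now in $S$.

Number the states in topological order, starting with $0$, and add $iC$ to all times at state $i$. This raises every duration by at least $C$. The times reached from the horizon were bounded, so a large $C$ makes all their durations nonnegative. The ATFs of all plans to $d$ have changed by one common increasing affine map. ∎

### 4.2 Replaying a Bipartite Network

The construction has a central complete bipartite graph whose paths give a concave function with $b^3$ pieces. We replay this function $b^4$ times. A replay is indexed by two numbers. The first advances through jumps on a few edges, and the second is selected by the entry and exit states. This division keeps the input size at $O(b^4)$.

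**Theorem 9.** If $r\ge1$ and $S$ contains $0$ or $\infty$, then $\Phi_S(N)=\Omega(N^{7/4})$.

*Proof.* Fix $\rho\in S_+$ with $\rho\ne1$, and suppose first that $\infty\in S$. Let $b\ge2$ be an integer and $k=b^2$. Put $x_u=\rho^u$ for $u\in[k]$ and $y_v=\rho^{kv}$ for $v\in[b]$.

The $kb$ products $x_uy_v$ are distinct. Take a positive concave function $f$ on $[0,1]$ with one piece of each of these slopes, and let $M>\max f$. For suitable $w_{uv}>0$,
$$f=\min_v f_v,\qquad f_v(\xi)=y_v\min_u(x_u\xi+w_{uv}).$$

Choose $T,U,C_1,C_2,C_3$ in this order, each sufficiently large in terms of everything before it. For all $i,u\in[k]$ and $v\in[b]$, the network has the following edges.

| Edge | Arrival time when entered at $\tau$ |
|---|---|
| $s\to P_i$ | $\tau-i+(C_1-k)\lceil(\lfloor\tau\rfloor-i)/k\rceil$ |
| $P_i\to X_u$ | $\tau+iT/x_u$ |
| $X_u\to X'_u$ | $x_u\tau+(C_2-x_uC_1)\lfloor\tau/C_1\rfloor$ |
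| $X'_u\to Y_v$ | $\tau+w_{uv}$ |
| $Y_v\to Y'_v$ | $y_v\tau+(C_3-y_vC_2)\lfloor\tau/C_2\rfloor$ |
| $Y'_v\to R_i$ | $\tau-iTy_v$ |
| $R_i\to d$ | $\tau+iU+C_1\lfloor(\tau-M)/C_3\rfloor$ |

All these functions are strictly increasing. Consider the start time $t=jk+l+\xi$, with $j,l\in[k]$ and $\xi\in[0,1)$.

For $i\ge l$, state $P_i$ is reached at $jC_1+\xi-(i-l)$. For $i<l$, it is reached no earlier than $(j+1)C_1-k$. Since $T\ge x_u$ and $C_1$ is large, the best predecessor of every $X_u$ is $P_l$. The earliest arrival times are then
$$\begin{aligned}
X_u&:\quad jC_1+\xi+lT/x_u,\\
X'_u&:\quad jC_2+lT+x_u\xi,\\
Y_v&:\quad jC_2+lT+f_v(\xi)/y_v,\\
Y'_v&:\quad jC_3+lTy_v+f_v(\xi),\\
R_i&:\quad jC_3+\min_v\bigl((l-i)Ty_v+f_v(\xi)\bigr).
\end{aligned}$$

Put $K=jC_3+lU+(j-1)C_1$. Through $R_l$ we reach $d$ at $K+f(\xi)$. The other exits are no better:

- For $i<l$, the time at $R_i$ is at least $jC_3+M$. So we reach $d$ no earlier than $jC_3+M+jC_1\ge K+M$.
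- For $i>l$, the last floor is at least $j-1$. So we reach $d$ no earlier than $K+(i-l)(U-T\max_v y_v)\ge K+M$.

Thus $a_d(t)=K+f(\xi)$. Over the $k^2$ choices of $(j,l)$, there are $b^7-b^4$ points at which $a_d$ is continuous and changes slope.

Every outer floor or ceiling in this calculation takes a value in $[-1,k]$. Clamp them to that range, so that each of the $3k+b$ edges containing one has $O(k)$ pieces. There are $k^2+2kb$ other edges. Apply Lemma 8 with every $\lambda_j=\rho$ and with $\pi_e$ equal to the slope of $e$. This adds $\sum_u u+\sum_v kv=O(b^4)$ pieces. The total is $O(b^4)$, as required.

Now suppose that $0\in S$. We use the standard reversal of time. For a strictly increasing $F$ that is unbounded in both directions, put
$$F^*(\tau)=-\sup\{y:F(y)\le-\tau\}.$$
This is the reflected inverse of $F$. It is continuous, has reciprocal slopes, and has a flat piece for each jump of $F$. Moreover $(G\circ F)^*=F^*\circ G^*$ and $\min(F,G)^*=\min(F^*,G^*)$.

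Build the network above with $1/\rho$ in place of $\rho$. Reverse every edge and replace $F_e$ by $F_e^*$. The resulting earliest arrival function is $a_d^*$, which retains all $b^7-b^4$ changes of slope. Choose a bounded horizon containing them and apply Lemma 8 as before. Only the slopes $\rho$ and $0$ occur. ∎

## 5 Large Plans From Independent Slopes

We now show that the exponent $r$ given by Theorem 7 for $Z=0$ is optimal. We build a network with very few affine edges and about $N^{r-1}$ optimal plans, and then replay it about $N$ times.

The recursive outline comes from Carstensen [7] and Mulmuley and Shah [8]; see also [9]. A bipartite layer reads one digit of the start time and sits between networks that handle the earlier digits. Foschini et al. [4] transfer such constructions to the TDSP using slopes close to $1$.

We must also use nearly as many slopes as are available. The slopes therefore cannot be so close to $1$ that the errors caused by composition become negligible. Instead, we cancel these errors inside the network.

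### 5.1 Blocks and Clocks

Fix positive integers $k$ and $H$, and let the integer $Q$ tend to infinity. Put $B=Q^k$ and $g_h=(QB)^{-h}$. Suppose that we are given positive numbers $c_1,\dots,c_H$, depending on $Q$, with
$$c_1\le\frac1{QB^2},\qquad c_{h+1}\le\frac{c_h}{QB},\qquad c_H\ge Q^{-O(1)}.\tag{1}$$
Fix a constant integer $D$ such that $\eta=Q^{-D}\le c_Hg_H/Q$. We will use the start times $t_z=\sum_hg_hz_h\in[0,1)$, where $z\in[B]^H$ is a vector of *digits*.

A *block* has $O(1)$ layers, each a copy of $\mathbb Z$. Consecutive layers are joined in one of three ways:

- An *offset* has edges $x\to x$ with functions $\tau\mapsto\tau+w(x)$.
- A *scaling* has edges $x\to x$ with functions $\tau\mapsto e^{cx}\tau$, where $c=\pm c_h$ for some $h$.
- A *fan* has edges $y+\epsilon i\to y$ for $i\in[B]$, with functions $\tau\mapsto\tau+w(y,i)$. The sign $\epsilon=\pm1$ is fixed for the fan.

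A block maps a vector of times on its first layer to the earliest arrival times on its last. Each output depends only on inputs within distance $O(B)$. Blocks may depend on $Q$, but never on $z$. All estimates below are uniform in $z$ and in positions $|x|\le CB$, for every fixed $C$. The implied constants may depend on $C$.

We need four terms to describe these vectors.

- A function of $x$ and $z$ is *tame* if it is a sum of $O(1)$ terms $p\,e^{\ell}$. Here $p$ is a polynomial in $x/B$ and $z/B$ with degree and coefficients $O(1)$, and $\ell$ is a linear form in $x,z$ with coefficients $O(c_1)$.
- A *gain of level $h$* is $e^\ell$ for such a linear form in $z_1,\dots,z_h$ alone.
- A *clock of level $h$* is a sum $\theta=\theta_1+\dots+\theta_h$, where $\theta_j$ is a tame function of $z_1,\dots,z_j$ and $\theta_j=g_jz_j+O(g_j/Q)$.
- A vector $b$ is *$h$-small* if $b(x)=O(g_h/Q)$ and $b(x+1)-b(x)=O(c_hg_h/Q)$. It need not be tame, and it may depend on all the digits.

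At level $0$ the clock is $0$, the gain is $1$, and every vector is small.

Sums and products of tame functions are tame. By Taylor expansion, a tame function is within $O(\eta)$ of a polynomial of degree $O(1)$ in the same variables. Every gain is $1+O(1/(QB))$. An $h$-small vector is $j$-small for all $j\le h$.

**Definition.** An operation $\mathcal T$ on vectors is *available at level $h$* if, for every clock $\theta$ of level $h$, there are a block, a clock $\theta'$ of level $h$ and a gain $\sigma$ of level $h$ such that the block maps
$$\theta+b\ \longmapsto\ \theta'+\sigma\,\mathcal Tb+O(\eta)\tag{2}$$
for every $z$ and every $h$-small $b$.

We use three operations at level $h$:

- **Shift:** $b(x)\mapsto b(x+\epsilon z_h)$, for $\epsilon=\pm1$.
- **Addition:** $b\mapsto b+P$, for a tame function $P$ of $x,z_1,\dots,z_h$ with $P=O(Bc_hg_h/Q)$.
- **Tilt** (for $h<H$): $b(x)\mapsto e^{cx}b(x)$, for $c=\pm c_{h+1}$.

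An error of $O(\eta)$ is $h$-small and remains $O(\eta)$ under each operation. So the total error stays $O(\eta)$ when we concatenate $O(1)$ blocks.

**Observation 10.** Let $\theta$ be a clock of level $h\ge j$. A block for a level-$j$ shift or addition, built for $\theta_1+\dots+\theta_j$, satisfies (2) for every $j$-small $b$, with a clock $\theta'$ of level $h$ and a gain $\sigma$ of level $j$.

*Proof.* The sum $\theta_{j+1}+\dots+\theta_h$ is constant in $x$ and is $O(Bg_{j+1})=O(g_j/Q)$. It is therefore $j$-small, and we may treat it as part of $b$. The block multiplies it by $\sigma$, and $\sigma\theta_i=g_iz_i+O(g_i/Q)$ for each $i>j$. ∎

### 5.2 Constructing the Three Operations

Tilts are available at level $0$, by a single scaling. The next three lemmas form an induction on the level.

**Lemma 11.** If tilts are available at level $h-1$, then shifts are available at level $h$. Moreover, the block for a shift contains a fan in which, for large $Q$, the unique best incoming edge at each position has index $i=z_h$.

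*Proof.* Put $c=-\epsilon c_h$. The vector $\theta_h+b$ is $(h-1)$-small. A tilt by $c$ produces
$$\vartheta+\sigma e^{cx}\bigl(\theta_h+b(x)\bigr)+O(\eta),$$
where the clock $\vartheta$ and the gain $\sigma$ have level $h-1$.

Append a fan with sign $\epsilon$ and $w(y,i)=e^{cy}c_hg_hi^2/2$. Edge $i$ reaches position $y$ at time $\vartheta+e^{cy}\varphi_y(i)+O(\eta)$, where
$$\varphi_y(i)=\sigma e^{-c_hi}\bigl(\theta_h+b(y+\epsilon i)\bigr)+c_hg_hi^2/2.$$
We have
$$\sigma e^{-c_hi}(e^{-c_h}-1)=-c_h\bigl(1+O(1/(QB))\bigr),\qquad \theta_h+b=g_hz_h+O(g_h/Q).$$
Consecutive values of $b$ differ by $O(c_hg_h/Q)$. Since $z_h<B$, it follows that
$$\varphi_y(i+1)-\varphi_y(i)=c_hg_h\bigl(i+\tfrac12-z_h+O(1/Q)\bigr).$$
As $\eta\le c_hg_h/Q$, the unique best edge is $i=z_h$.

The vector $e^{cy}\varphi_y(z_h)$ has size $O(Bg_h)$ and consecutive differences $O(c_hBg_h)$. It is thus $(h-1)$-small. A tilt by $-c$ produces $\vartheta'+\sigma'\varphi_y(z_h)+O(\eta)$, with $\vartheta'$ and $\sigma'$ of level $h-1$. This has the form (2) for the shift, with gain $\sigma''=\sigma'\sigma e^{-c_hz_h}$ and last clock term
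$$\theta'_h=\sigma''\theta_h+\sigma'c_hg_hz_h^2/2.$$
This term is tame. It equals $g_hz_h+O(g_h/Q)$ because $c_hB^2\le1/Q$. ∎

An offset cannot depend on the digits. Placed between two shifts, however, it adds a function of $x+u\cdot z$. Such functions span all polynomials of bounded degree, which lets us cancel errors.

**Lemma 12.** If shifts are available at levels $1,\dots,h$, then additions are available at level $h$.

*Proof.* Suppose that $P=O(M)$, where $\eta\le M\le Bc_hg_h/Q$. We describe one round, which adds a tame function $\widetilde P$ with
$$P-\widetilde P=O(M/Q+\eta).\tag{3}$$

Approximate $P$ within $O(\eta)$ by a polynomial of degree $O(1)$ in $x/B,z_1/B,\dots,z_h/B$. Its values are $O(M)$. Interpolation at a constant number of well-separated grid points shows that its coefficients are also $O(M)$.

The powers $(x+u\cdot z)^q$ with $u\in\{0,\dots,q\}^h$ span the homogeneous polynomials of degree $q$ in $x,z_1,\dots,z_h$. This is because the monomials in $u$ of degree at most $q$ are linearly independent on that grid. Our polynomial is therefore a sum of $O(1)$ terms
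$$\gamma\bigl((x+u\cdot z)/B\bigr)^q,\qquad \gamma=O(M),$$
where $q$ and the entries of $u$ are $O(1)$.

Treat the terms in turn. For each one, shift by $-u\cdot z$, apply the offset $\gamma(x/B)^q$, and shift by $u\cdot z$. By Observation 10 this takes $O(1)$ blocks. Each term has size $O(M)$ and consecutive differences $O(M/B)$, so the vectors involved remain $h$-small.

After factoring out the accumulated gain $\sigma$, we have added each term divided by some gain. The sum $\widetilde P$ of these quotients is tame. It satisfies (3) because gains are $1+O(1/Q)$.

The output of the round is $\theta'+\sigma(b+\widetilde P)+O(\eta)$. Run the next round on the tame function $\sigma(P-\widetilde P)$, with $\max(M/Q,\eta)$ in place of $M$. After $D$ rounds, the part of $P$ still missing is $O(\eta)$. ∎

**Lemma 13.** If $1\le h<H$ and additions are available at levels $1,\dots,h$, then tilts are available at level $h$.

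*Proof.* A scaling with $c=\pm c_{h+1}$ maps $\theta+b$ to
$$\theta+P_1+\dots+P_h+e^{cx}b,\qquad P_j=(e^{cx}-1)\theta_j.$$
Each $P_j$ is a tame function of $x,z_1,\dots,z_j$. Since $|c|\le c_j/(QB)$, it has size $O(Bc_jg_j/Q)$ and consecutive differences $O(c_jg_j/Q)$. In particular it is $j$-small. The vector $e^{cx}b$ is $h$-small.

We remove $P_1,\dots,P_h$ in this order. Before step $j$ the times are
$$\theta'+\sigma\bigl(P_j+\dots+P_h+e^{cx}b\bigr)+O(\eta),$$
where $\theta'$ is a clock of level $h$ and $\sigma$ is a gain of level $j-1$. Everything after $\theta'$ is $j$-small. By Observation 10, the level-$j$ addition of $-\sigma P_j$ gives the same form with $j+1$ in place of $j$. After step $h$ we have (2). ∎

**Lemma 14.** Assume (1). For large $Q$ there is a layered network with $O(1)$ layers and $O(B^2)$ affine edges in which no plan is optimal at two different times $t_z$. Its first edges are identities. Its other layers are joined by offsets, scalings and fans on positions $|x|\le W=O(B)$.

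*Proof.* Lemmas 11–13 make shifts available at every level $1,\dots,H$. Join $s$ to each position of a layer by an identity edge. The times on that layer form the clock $t_z$, with $b=0$. Using Observation 10, append one shift block for each level.

Let $d$ be position $0$ of the last layer, and keep only the states from which $d$ can be reached. Their arrival times are unchanged. All edge functions are strictly increasing, so every optimal plan is tight. At time $t_z$, it therefore uses an edge of index $z_h$ in the fan singled out by Lemma 11, for each $h$. So the plan determines $z$. ∎

### 5.3 Obtaining the Slopes From $S$

It remains to find numbers satisfying (1) among short integer combinations of logarithms of $S_+$. We use the following theorem of Baker and Fel'dman [10, Theorem 3.1]. For fixed positive rationals $\rho_1,\dots,\rho_r$ there is a constant $C$ such that, for $L\ge2$, every nonzero sum $\sum_in_i\log\rho_i$ with integers $|n_i|\le L$ has absolute value at least $L^{-C}$.

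**Lemma 15.** Let $r\ge2$, $k\ge3$, $L=(QB)^k$ and $H=k(r-1)-2$. For large $Q$ there are $c_1,\dots,c_H$ satisfying (1) such that each $e^{c_h}$ is a ratio of two products of at most $rL$ members of $S_+$.

*Proof.* Choose multiplicatively independent $\rho_1,\dots,\rho_r\in S_+$. The $L^r$ sums $\sum_in_i\log\rho_i$ with $n_i\in[L]$ are distinct and lie in an interval of length $O(L)$. Some subinterval of length $1/(QB^2)$ contains a set $Y$ of
$$\Omega\bigl(L^{r-1}/(QB^2)\bigr)=\Omega\bigl(Q\,(QB)^H\bigr)$$
of them. So $|Y|\ge(QB)^H$ for large $Q$.

Let $\gamma_1$ be the least positive difference of two points of $Y$. Let $\gamma_{i+1}$ be the least such difference that is at least $QB\gamma_i$, or $\infty$ if there is none.

We claim that a subset of $Y$ with diameter less than $\gamma_i$ has at most $(QB)^{i-1}$ points. This is clear for $i=1$. If $\gamma_i$ is finite, a subset with diameter less than $\gamma_{i+1}$ has diameter less than $QB\gamma_i$. It is then covered by $QB$ half-open intervals of length $\gamma_i$, which gives the inductive step. If $\gamma_i=\infty$, the step is trivial.

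Since $|Y|>(QB)^{H-1}$, the number $\gamma_H$ is finite. Put $c_h=\gamma_{H+1-h}$. The first two conditions in (1) hold by construction, and the third follows from the theorem of Baker and Fel'dman. ∎

**Theorem 16.** If $r\ge2$, then $\Phi_S(N)=\Omega(N^{r-\varepsilon})$ for every $\varepsilon>0$. The instances use neither $0$ nor $\infty$.

*Proof.* Take the network of Lemma 14 with the parameters of Lemma 15. Its edge functions are $\tau\mapsto\sigma_e\tau+w_e$, where $\sigma_e\to1$ uniformly as $Q\to\infty$. Let $M$ bound the absolute value of every time reached by any plan started in $[0,1)$.

Choose $\rho<\rho'$ in $S_+$, and put $\kappa=\rho'/\rho$. Give layer $j$ the period $T_j=\bigl(\frac{1+\kappa}2\bigr)^jT_0$, with $T_0$ large. For an edge $e$ leaving layer $j$, define
$$F_e(iT_j+\tau)=iT_{j+1}+\sigma_e\tau+w_e\qquad(i\in[L],\ |\tau|\le M).$$

Between consecutive windows, $F_e$ needs average slope $(T_{j+1}-2M\sigma_e)/(T_j-2M)$. This tends to $(1+\kappa)/2$ as $T_0$ grows. For large $Q$ and $T_0$, it therefore lies between $\sigma_e$ and $\kappa\sigma_e$. Fill each gap continuously with two pieces having these slopes, and use slope $\sigma_e$ on the two unbounded ends. Each $F_e$ has $O(L)$ pieces.

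Starting at $iT_0+t_z$, every plan to $d$ has its old arrival time for $t_z$, plus a constant that depends only on $i$. Consecutive start times in this family have different $z$, so no segment contains two of them. On the horizon $[0,LT_0)$ the size is thus at least $LB^H$.

Now apply Lemma 8. For a scaling with $e^c=\pi/\pi'$ as in Lemma 15, take
$$\lambda_j=\rho\,(\pi\pi')^W,\qquad \pi_e=\pi^{W+x}(\pi')^{W-x}\quad\text{at position }x.$$
For every other layer take $\lambda_j=\rho$ and $\pi_e=1$. In both cases $\lambda_jF_e/\pi_e=\rho F_e/\sigma_e$, which is continuous with slopes $\rho$ and $\rho'$.

There are $O(B)$ scaling edges, each with $\ell_e=O(BL)$. The instance therefore has
$$O(B^2L)=O\bigl(Q^{k(k+3)}\bigr)\ \text{pieces},\qquad\text{and size at least }LB^H=Q^{k(kr-1)}.$$
Given $N$, take $Q$ as large as this bound on pieces allows. Then $\Phi_S(N)=\Omega\bigl(N^{(kr-1)/(k+3)}\bigr)$, and the exponent tends to $r$ as $k$ grows. ∎

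## 6 The Classification of Slope Sets

**Theorem 17.** Let $S$ be a fixed slope set of rank $r$, consisting of finitely many positive rationals and possibly $0$ and $\infty$.

1. If $r=0$, or if $r=1$ and $0,\infty\notin S$, then $\Phi_S(N)=O(N)$.
2. If $r\ge2$ and $0,\infty\notin S$, then $N^{r-o(1)}\le\Phi_S(N)\le O(N^r)$.
3. If $r\ge1$ and $S$ contains $0$ or $\infty$, then $\Phi_S(N)$ is $\Omega(N^{7/4})$, at least $N^{r-o(1)}$, and $O(N^{r+1})$.

In particular, $\Phi_S(N)=O(N)$ only in the first case. In the other two, $\Phi_S(N)=\Omega(N^{7/4})$.

*Proof.* The upper bounds follow from Theorem 7, since $Z\le N$ always and $Z=0$ when $0,\infty\notin S$. The lower bounds follow from Theorems 9 and 16. ∎

## 7 Discussion

### 7.1 Applications of the Upper Bound

Theorem 7 suggests a way to discretize a traffic model. If roads never close and speeds are drawn from a fixed finite geometric progression, the exact cATF of the model has linear size. By the general form of Theorem 7, closures preserve this guarantee whenever $Z\Lambda=O(N)$. This covers networks with a bounded number of closures. It also covers networks with any number of closures in which each simple plan meets a bounded number of congested edges.

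The bound also affects running time. Dehne et al. [3] compute an earliest arrival function with $F$ pieces in time $O((F+N)(m+n\log n))$. For the new linear class this becomes $O(N(m+n\log n))$, comparable to the bound that Thomas et al. [1] give for SIPP.

### 7.2 Related Work

The closest earlier results are the linear bounds of [1, 3, 4] and the polynomial bounds for restricted slopes in [4]. The superpolynomial constructions in [4, 7, 8, 9] let the set of slopes grow with the graph, so they do not determine $\Phi_S$ for a fixed $S$.

Borradaile and Shirley [11] restrict the graph rather than the slopes and obtain polynomial bounds for bounded treewidth. Aubian et al. [12] give conditional lower bounds on the time needed to find fastest paths with availability intervals. Our lower bounds concern the size of the output and are unconditional.

## 8 Conclusion

Among fixed finite sets of rational slopes, exactly two kinds guarantee any-start-time plans of linear size. The first has unit slope and permits waiting and jumps, as in SIPP. The second has slopes that are powers of a common ratio and permits neither. Every other set admits instances of size $\Omega(N^{7/4})$.

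Without waiting and jumps, the worst-case exponent for rank $r\ge2$ is exactly $r$. With them the exact exponent remains open. For the slope set $\{0,1,2,\infty\}$ it lies between $7/4$ and $2$.
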